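# Unconditional Near-Quadratic Lower Bounds for Computing Bisimulation Metrics Deterministically

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for bisimulation metrics work over pairs of states, and so take at least quadratic time in the worst case, even on sparse models and even when only one distance is wanted. We prove lower bounds that explain this cost. They hold for all deterministic algorithms on the word RAM and use no complexity-theoretic hypothesis. For every fixed rational discount factor, deciding whether one distance exceeds a fixed threshold takes time $n^2/\mathrm{polylog}\,n$ on $n$-state Markov chains with two successors per state. The bound also holds for deciding whether a distance equals the difference in values, for which time $O(n^2)$ suffices. With three actions and discount factor $1-n^{-2}$, approximating one distance within a factor $n^\alpha$, $0<\alpha<1$, takes time $n^{2-\alpha}/\mathrm{polylog}\,n$. The same construction shows that the classical quadratic algorithms for the simulation preorder on sparse systems are optimal among deterministic algorithms, up to polylogarithmic factors.

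## 1 Introduction

A large Markov decision process (MDP) is often made tractable by merging states that behave alike. Bisimulation gives an exact criterion for merging, and on a sparse MDP with $n$ states it can be computed in time $O(n\log n)$ (Groote et al., 2018). It is also brittle. The bisimulation metric of Ferns et al. (2004) replaces it by a distance that varies continuously with the model and bounds differences in value.

This robustness is expensive. The metric is the fixed point of an operator that solves a transportation problem for every pair of states and every action. Ferns et al. (2006) looked for cheaper methods. They reused solutions between iterations, replaced each transition distribution by a few samples, and considered coarse upper bounds based on total variation. Sampling makes each transportation problem small, but there are still $n^2$ pairs. Later work has accelerated the iteration (Calo et al., 2024), or explored pairs on the fly in the hope that a single distance depends on few of them (Comanici et al., 2012; Bacci et al., 2013). Could some algorithm compute one distance about as quickly as bisimulation itself?

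Existing hardness results do not answer this question. Computing the metric is P-hard (Chen et al., 2012), and its complexity has recently been studied through robust MDPs (Suilen & Pérez, 2026; arXiv:2612.22698). But P-hardness is compatible with linear running time, and holds for bisimulation too.

In this paper, we show that the answer is no for deterministic algorithms. One distance requires nearly quadratic time, already when each distribution consists of two samples. This holds for exact computation at every fixed discount factor, and for very coarse approximation at long horizons. To our knowledge, no superlinear lower bound on a random access machine (RAM) has been published, without an unproved hypothesis, for this metric or for the simulation preorder.

The proof shows that the pairs of states of an $n$-state model can carry out $n^2/\mathrm{polylog}\,n$ steps of an arbitrary RAM program, and then diagonalizes. This strategy goes back to the equivalence of time and alternating space (Chandra et al., 1981). It has given unconditional bounds for games with $k$ pebbles (Adachi et al., 1984; Berkholz, 2013) and for intersections of $k$ automata (Swernofsky & Wehar, 2015). Those bounds lose a constant factor in the exponent: Berkholz obtains $n^{(k-3)/12}$ on Turing machines. With two states there is nothing to spare. Even the usual translation from RAMs to Turing machines squares the running time, which would erase the entire bound.

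We avoid this loss using a discovery of Heath et al. (2023) and Heath (2023): circuits with cycles can simulate a RAM with polylogarithmic overhead. We follow their plan of read-once memory served by an online routing network. What we add is a version regular enough to be the product of two systems of square-root size, together with encodings of this product in the Kantorovich fixed point. The proofs are self-contained.

Section 2 gives the background. Section 3 states the lower bounds, and Section 4 describes the constructions. Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a set $S$ of $n$ states, a finite set $A$ of actions, transition distributions $P_s^a$, and rewards. Our rewards will not depend on the action, so we write them as $r_s$. A *Markov chain* is an MDP with one action. For a discount factor $c\in(0,1)$, its value function is the solution of $V(s)=r_s+c\sum_{s'}P_s(s')V(s')$.

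We call an MDP *binary* if every $P_s^a$ is uniform on a list of two states, possibly equal. These are the empirical models that the sampling method of Ferns et al. (2006) builds from two samples per state and action. With a bounded number of actions, such a model is described by $O(n)$ numbers.

### 2.2 Bisimulation Metrics

For a cost $h$ on $S\times S$, let $T_K(h)(P,Q)=\min_\lambda \mathbb E_\lambda[h]$, where $\lambda$ ranges over the couplings of $P$ and $Q$. The operator

$$F^c(h)(s,t)=|r_s-r_t|+c\max_{a\in A}T_K(h)(P_s^a,P_t^a)$$

is a contraction in the uniform norm. Its fixed point $d^c_{fix}$ is the bisimulation metric. It is the limit of the iterates starting from zero, and it vanishes exactly on bisimilar pairs (Ferns et al., 2004; 2006).

A relation $\mathcal R$ on states is *closed* if, for every $(u,v)\in\mathcal R$ and every action $a$, some coupling of $P_u^a$ and $P_v^a$ is supported in $\mathcal R$.

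### 2.3 Model of Computation

Throughout, $\log n$ means $\lceil\log_2 n\rceil$. An *algorithm* is a deterministic program for the word RAM. The machine has finitely many registers and $2^w$ memory cells, each holding $w$ bits, where $w$ is a constant multiple of $\log n$. Loads, stores, conditional jumps and register operations take one step. We allow any finite set of operations that includes the usual arithmetic and Boolean ones, provided each is computable in time polynomial in $w$. Models are given by successor lists and by rational numbers of $O(\log n)$ bits.

A problem *requires time* $\tilde\Omega(f(n))$ if every algorithm solving it has a constant $b$ such that, for all sufficiently large $n$, it takes at least $f(n)/\log^b n$ steps on some instance with $n$ states.

## 3 Lower Bounds

### 3.1 Exact Distances

The basic step in threshold aggregation is to ask whether two states lie within a given distance. In a Markov chain we always have $d^c_{fix}(s,t)\ge |V(s)-V(t)|$. The question is already hard when the threshold is this lower bound.

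**Theorem 3.1.** *Fix a rational $c\in(0,1)$, and consider binary Markov chains with two given states $s,t$.*

1. *Deciding whether $d^c_{fix}(s,t)\le 1/(1-c^2)$ requires time $\tilde\Omega(n^2)$. This holds even if $V(s)-V(t)=1/(1-c^2)$ and the rewards come from a fixed set of at most eight numbers.*
2. *All pairs $(u,v)$ with $d^c_{fix}(u,v)=|V(u)-V(v)|$ can be found in time $O(n^2)$.*

Thus deciding whether the value bound is attained has complexity $n^2$ up to polylogarithmic factors, and one pair costs essentially as much as all pairs. Deciding whether a distance is zero takes only $O(n\log n)$.

### 3.2 Approximate Distances

For rewards in $[0,1]$, the normalized distance $(1-c)d^c_{fix}$ lies in $[0,1]$. At long horizons it is hard to tell the two ends of this interval apart.

**Theorem 3.2.** *Consider binary MDPs with three actions, rewards in $[0,1]$, and $c=1-n^{-2}$. For every algorithm there is a constant $b$ with the following property. Let $n$ be sufficiently large, and let $K$ be an integer with $2\le K\le n/\log^b n$. If the algorithm distinguishes*

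$$(1-c)\,d^c_{fix}(s,t)\le \frac1K\qquad\text{from}\qquad (1-c)\,d^c_{fix}(s,t)\ge 1-\frac1{\log n}$$

*on $n$-state instances, then it takes at least $n^2/(K\log^b n)$ steps on one of them.*

Two consequences follow by comparing an estimate of the normalized distance with $1/2$. First, for any constant $\delta>0$, additive error $1/2-\delta$ requires time $\tilde\Omega(n^2)$: take a constant $K>1/\delta$. Error $1/2$ is achieved without reading the input.

Second, for $0<\alpha<1$, computing any $\hat d$ with $d^c_{fix}(s,t)\le\hat d\le n^\alpha d^c_{fix}(s,t)$ requires time $\tilde\Omega(n^{2-\alpha})$: take $K=\lceil 2n^\alpha\rceil$. The two total variation bounds of Ferns et al. (2006) can be evaluated at a given pair in nearly linear time, and they gave poor aggregations in that paper's experiments. In the setting of Theorem 3.2, no upper bound computable in nearly linear time can be guaranteed to lie within a factor $n^{0.99}$ of the metric.

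### 3.3 Simulation, Labels and Factored Chains

In a labeled transition system, a *simulation* is a relation $\mathcal R$ such that, whenever $(u,v)\in\mathcal R$ and $u\xrightarrow{a}u'$, there is a transition $v\xrightarrow{a}v'$ with $(u',v')\in\mathcal R$. With $O(n)$ transitions, the largest simulation is computable in time $O(n^2)$ (Henzinger et al., 1995; Bloom & Paige, 1995).

In a labeled Markov chain, the undiscounted distance $\Delta$ of Desharnais et al. (2004) is the least nonnegative function that equals $1$ on differently labeled states and satisfies $\Delta(u,v)=T_K(\Delta)(P_u,P_v)$ otherwise.

A *factored* binary chain has state space $\{0,1\}^k$, with successors and rewards given by Boolean circuits.

**Theorem 3.3.**

1. *Deciding whether one given state is simulated by another requires time $\tilde\Omega(n^2)$, even with three labels and bounded out-degree.*
2. *Deciding whether $\Delta(s,t)\le 2/15$ requires time $\tilde\Omega(n^2)$, even with at most two successors per state.*
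3. *For factored binary chains on $k$ variables, every algorithm for the problem of Theorem 3.1(1) takes time $4^k/\mathrm{poly}(k)$ on some instances of size $\mathrm{poly}(k)$.*

## 4 Constructions

### 4.1 Schemes

We first express a long computation as a small monotone circuit, with cycles, that is repeated at many positions.

**Definition 4.1.** A *scheme* of width $L$ has positions $u\in\{0,\dots,2^L-1\}$ and a finite set $G$ of gates, including an output gate $g^*$. Each gate has one of the forms

$$\mathrm{TRUE},\qquad \mathrm{OR}(g_0,g_1),\qquad \mathrm{AND}(g_0,g_1),\qquad \mathrm{MOVE}(\varphi,g_0),$$

where $g_0,g_1\in G$ and cycles are allowed. The partial map $\varphi$ is one of the following:

- $\mathrm{flip}_k$, which complements the bit of weight $2^k$;
- $\mathrm{dec}$, which sends $u>0$ to $u-1$;
- $\mathrm{zero}$, which sends $0$ to $0$ and is undefined elsewhere.

The *true facts* form the smallest set of pairs $(g,u)$ closed under the following rules. A TRUE gate is true at every position. An OR gate is true at $u$ if one of its inputs is, and an AND gate is true at $u$ if both are. The gate $\mathrm{MOVE}(\varphi,g_0)$ is true at $u$ if $\varphi(u)$ is defined and $g_0$ is true at $\varphi(u)$. The scheme *accepts* if $(g^*,0)$ is true.

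**Theorem 4.2.** *Given a RAM program $e$, a word length $w$, initial register contents, and $L\ge2$, one can construct in time $\mathrm{poly}(|e|,w,L)$ a scheme of width $L$ that accepts if and only if the program, started on zeroed memory, accepts within $\lfloor 2^{L-1}/(w+1)\rfloor$ steps.*

A position has room for only about one time index. In particular, it cannot hold both a time and a memory address, as a direct simulation would require.

### 4.2 Splitting a Scheme Between Two Systems

Let $L=L_1+L_2$ with $L_1,L_2\ge1$. Write a position as $(x,y)$, where $x$ consists of the high $L_1$ bits and $y$ of the low $L_2$ bits. The maps $\mathrm{flip}_k$ and $\mathrm{zero}$ are products $(\varphi_1(x),\varphi_2(y))$ of partial maps. The map $\mathrm{dec}$ is the union of two products:

$$(x,y)\mapsto(x,y-1)\quad (y>0),\qquad\qquad (x,0)\mapsto(x-1,2^{L_2}-1)\quad(x>0).$$

Replace each dec gate by an OR of the two corresponding MOVE gates. In the resulting *split scheme*, every move is a product.

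We now define a *left system* and a *right system*, both binary, with actions $0$ and $1$. The left system has states $(g,x)$ and starts at $(g^*,0)$. The right system has states $(g,y)$ and starts at its own $(g^*,0)$. Each also has an absorbing *sink*. Their transitions are as follows.

- **TRUE.** The state is absorbing. We call it a *goal state*.
- **OR$(g_0,g_1)$.** Action $a$ changes the gate to $g_a$.
- **MOVE$((\varphi_1,\varphi_2),g_0)$.** The left system goes to $(g_0,\varphi_1(x))$ and the right to $(g_0,\varphi_2(y))$. A system whose map is undefined goes to its sink.
- **AND$(g_0,g_1)$.** This takes three steps. The system first tosses a fair coin and stores the result, called $\xi_1$ on the left and $\xi_2$ on the right. It then reads two actions $a_1,a_2$. The left system goes to its sink if $a_1\ne\xi_1$, and the right goes to its sink if $a_2\ne\xi_2$. A system that passes its check changes the gate to $g_{a_1\oplus a_2}$.

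An AND gate uses seven states per position. The two systems therefore have at most $8|G|2^{L_1}$ and $8|G|2^{L_2}$ states.

A coupling of the two coins can fix $\xi_1\oplus\xi_2$, and so choose which input of an AND gate is examined. This is a probabilistic form of defender's forcing (Jančar & Srba, 2008). Encoding a choice as the difference of two random masks also appears in arXiv:2612.12703.

**Lemma 4.3.**

1. *If the scheme rejects, the pair of start states belongs to a closed relation $\mathcal R$ between left and right states in which a goal state is only ever paired with a sink.*
2. *If the scheme accepts, actions can be chosen as a function of the current pair so that, whatever the coins show, the two systems first enter goal states at the same step, within $h=3|G|2^L$ steps.*

### 4.3 The Hard Instances

**The chain for Theorem 3.1.** We replace the choice of action by a coin, and use rewards to force the two sides to toss it alike. For each state $z$ of either system, the chain has states $z$, $(z,0)$ and $(z,1)$. It moves from $z$ to $(z,a)$ with $a$ uniform, and from $(z,a)$ according to $P_z^a$.

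Let $m(z)=1$ for goal states and $m(z)=0$ otherwise. With the upper sign on the left and the lower sign on the right, set

$$r_z=\pm\Big(\frac12-m(z)\Big),\qquad r_{(z,a)}=a\pm\frac{m(z)}c.\tag{1}$$

The states $s$ and $t$ are the left and right start states.

**The MDP for Theorem 3.2.** Take $K+1$ copies of the left system, called levels $0,\dots,K$, with reward $j/K$ throughout level $j$. Take one copy of the right system, with reward $0$. Add a third action, *end*, which acts as follows.

- From a goal state of level $j$, it leads to the start state of level $\min(j+1,K)$.
- From any other state of level $j$, it leads to the start state of level $j$.
- From a right goal state, it leads to the right start state.
- From any other right state, it leads to the start state of level $0$.

Here $s$ is the start state of level $0$, and $t$ is the right start state. If the scheme accepts, the two sides can be driven one level further apart in each round. If it rejects, they can be separated only by sending the right side into a copy of the left system. After that they can be coupled to move in step forever.

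## 5 Conclusions and future work

We have shown that, for deterministic algorithms, the bisimulation metric is polynomially harder than bisimulation. The difficulty remains when every transportation problem is a $2\times2$ assignment, so no improvement in solving those problems can remove it.

The bounds are tight, up to polylogarithmic factors, for attainment of the value bound and for simulation. We do not have matching algorithms for general thresholds or for Theorem 3.2. Raising the exponent in Theorem 3.2 would be difficult. One can guess a table $f$ of $O(\log n)$-bit numbers and check $\|F^c(f)-f\|\le1/10$ in time $O(n^2)$, which certifies the normalized distances to within $1/10$. A lower bound of $n^{2+\delta}$ would thus give a polynomial separation of deterministic from nondeterministic time.

Two limitations remain. Diagonalization does not cover randomized algorithms. Also, our results say nothing about inverse-polynomial accuracy at a fixed discount factor, where only $O(\log n)$ steps of the dynamics matter. Whether Theorem 3.2 holds with a single action is a further question.

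## Appendix A: Proofs

### A.1 Simulating a RAM

Put $T=2^{L-1}$. In this subsection $t$ denotes time, and "polynomial" means polynomial in $|e|$, $w$ and $L$. We first rewrite the computation so that each stored item is read at most once.

**Lemma A.1.** *One can construct in polynomial time a bit string $\sigma_0$ and Boolean circuits $\mathrm{addr}$ and $\mathrm{step}$ such that the recurrence*

$$a_t=\mathrm{addr}(\sigma_t),\qquad \eta_t=\begin{cases}\sigma_{a_t}&a_t<T,\\0&a_t\ge T,\end{cases}\qquad\sigma_{t+1}=\mathrm{step}(\sigma_t,\eta_t)\qquad(0\le t<T)$$

*has the following properties.*

1. *The record $\sigma_t$ contains the number $t$.*
2. *Either $a_t\le t$ or $a_t=T+t$, and the addresses $a_t$ are distinct.*
3. *A designated bit of $\sigma_T$ is $1$ exactly when the program accepts within $\lfloor T/(w+1)\rfloor$ steps.*

*Proof.* Represent the memory by a binary tree of depth $w$, with the cell contents at the leaves. Each node is stored in a record, and a pointer to a node is the time index of that record. The pointer $0$ is nil and stands for an all-zero subtree. Besides one node, a record holds the time, the registers, the program counter, an accept bit, the root pointer, a depth counter and the next pointer to follow. Initially the root is nil.

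Treat every instruction as accessing one cell, using a dummy load where necessary. An instruction starting at time $t_0$ takes $w+1$ steps. At time $t=t_0+i$, request the old node of depth $i$ on the path to the cell. If its pointer is nil, request $T+t$ instead, and read the zero reply as a node with nil children and value zero.

Store a copy of this node in $\sigma_{t+1}$. If $i<w$, save its pointer along the path as the next pointer to follow, and replace that pointer in the copy by $t+2$. If $i=w$, execute the instruction, updating the copied leaf in the case of a store, and set the root pointer to $t_0+1$. After the program halts, continue with dummy loads and preserve the accept bit.

By induction, between instructions the nodes reachable from the root form a tree that represents the memory. They occupy distinct existing records, none of which has been requested. Indeed, an instruction requests only nodes on one path, and replaces all of them by new records. This gives (2) and (3), and (1) holds by construction.

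Both functions are computable in polynomial time, so circuits for them can be constructed in polynomial time. □

Next we route request $t$ from position $t$ to position $a_t$, sorting on one address bit at a time. At stage $j$, for $0\le j\le L$, a *group* consists of the requests whose addresses share their top $j$ bits. Define

$$p_j(t)=2^{L-j}\big\lfloor a_t/2^{L-j}\big\rfloor+\#\{t'<t: t'\text{ is in the group of }t\}.$$

The addresses are distinct, so the second term is less than $2^{L-j}$. Hence $p_j$ is injective, and $p_j(t)$ has the same top $j$ bits as $a_t$. Also $p_0(t)=t$ and $p_L(t)=a_t$.

For $j<L$, let $\beta_j(t)$ be the $(j+1)$-st bit of $a_t$ from the top. For $0\le k\le L$, let $q_{j,k}(t)$ consist of the high $L-k$ bits of $p_j(t)$ followed by the low $k$ bits of $p_{j+1}(t)$. The next lemma is the packing property of the butterfly network (Leighton, 1992).

**Lemma A.2.** *If $t<t'$ and $\beta_j(t)=\beta_j(t')$, then $q_{j,k}(t)\ne q_{j,k}(t')$.*

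*Proof.* Suppose they are equal. The top $j$ bits of $q_{j,k}(t)$ are those of $a_t$, so $t$ and $t'$ share a group at stage $j$. Since $\beta_j(t)=\beta_j(t')$, they also share a group at stage $j+1$. The latter group is contained in the former, so

$$0<p_{j+1}(t')-p_{j+1}(t)\le p_j(t')-p_j(t).$$

Equality of the high bits makes the last difference less than $2^k$. Equality of the low bits makes the first difference a multiple of $2^k$. This is a contradiction. □

An *array program* has finitely many arrays indexed by positions. Their entries hold bit strings and are initially undefined, except for one entry at position $0$. A rule has the form

$$Z[\psi(u)]:=f(X[u],Y[u])\quad\text{if }\gamma(X[u],Y[u]).$$

Here $f$ and the guard $\gamma$ are circuits, $X=Y$ is allowed, and $\psi$ is the identity, some $\mathrm{flip}_k$, or $u\mapsto u+1$. A rule can fire at every $u$ where its inputs are defined and its guard holds. Rules fire until nothing new can be derived. The program is *consistent* if no entry can receive two different values.

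**Lemma A.3.** *One can construct in polynomial time a consistent array program with an array $\mathrm{Rec}$ in which $\mathrm{Rec}[T]$ receives the value $\sigma_T$.*

*Proof.* Start with $\mathrm{Rec}[0]=\sigma_0$. The rules that carry requests forward are the following, for $0\le j,k<L$ and $\beta\in\{0,1\}$.

(a) If $\mathrm{Rec}[u]$ contains a time $t<T$, set $\mathrm{Pkt}_0[u]:=(\mathrm{addr}(\mathrm{Rec}[u]),t)$.

(b) Suppose $\mathrm{Pkt}_j[u]=(a,p)$. Write $\rho=p\bmod 2^{L-j}$, and let $a^{(j)}$ be the $(j+1)$-st bit of $a$ from the top. If $\rho=0$, set $\mathrm{Cnt}_j[u]:=0$. If $\rho<2^{L-j}-1$, set $\mathrm{Cnt}_j[u+1]:=\mathrm{Cnt}_j[u]+a^{(j)}$.

(c) In the same notation, if $a^{(j)}=\beta$, set $\mathrm{Net}_{j,\beta,0}[u]:=(a,p,p')$, where

$$p'=2^{L-j-1}\big\lfloor a/2^{L-j-1}\big\rfloor+\begin{cases}\mathrm{Cnt}_j[u]&\beta=1,\\ \rho-\mathrm{Cnt}_j[u]&\beta=0.\end{cases}$$

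(d) Suppose $\mathrm{Net}_{j,\beta,k}[u]=(a,p,p')$. If $p$ and $p'$ agree in the bit of weight $2^k$, copy this entry to $\mathrm{Net}_{j,\beta,k+1}[u]$. Otherwise copy it to $\mathrm{Net}_{j,\beta,k+1}[\mathrm{flip}_k(u)]$.

(e) If $\mathrm{Net}_{j,\beta,L}[u]=(a,p,p')$, set $\mathrm{Pkt}_{j+1}[u]:=(a,p')$.

Replies retrace the same route. Give every Pkt or Net array $X$ a companion array $\overline X$.

(f) Suppose $\mathrm{Pkt}_L[u]=(a,p)$. If $a<T$, set $\overline{\mathrm{Pkt}}_L[u]:=\mathrm{Rec}[u]$. If $a\ge T$, a separate rule that does not read Rec sets $\overline{\mathrm{Pkt}}_L[u]:=0$.

(g) Each rule in (c)–(e) forwards a request from some $X[u]$ to some $Z[\psi(u)]$. Its map $\psi$ is an involution, and its guard depends only on $X[u]$. For each such rule, introduce a new array $D$ and set $D[\psi(u)]:=\overline Z[u]$. Also set $\overline X[u]:=D[u]$ if $X[u]$ satisfies the guard.

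(h) Set $\mathrm{Rec}[u+1]:=\mathrm{step}(\mathrm{Rec}[u],\overline{\mathrm{Pkt}}_0[u])$.

There are $O(L^2)$ arrays and rules. To prove consistency, we specify the intended values of the entries.

- $\mathrm{Rec}[t]=\sigma_t$ for $t\le T$.
- $\mathrm{Pkt}_j[p_j(t)]=(a_t,p_j(t))$ for $t<T$.
- $\mathrm{Net}_{j,\beta_j(t),k}[q_{j,k}(t)]=(a_t,p_j(t),p_{j+1}(t))$ for $t<T$.
- The companion of each entry belonging to request $t$ holds $\eta_t$. Each $D[u]$ holds the intended value of the corresponding $\overline Z[\psi(u)]$, if there is one.
- A group at stage $j$ occupies the beginning of a block of $2^{L-j}$ positions. At offset $i$ in this block, for $i$ at most the size of the group, $\mathrm{Cnt}_j$ holds the sum of $\beta_j$ over the first $i$ requests of the group.

By the injectivity of $p_j$ and Lemma A.2, no entry has two intended values. Every rule, applied to intended values that satisfy its guard, produces an intended value. For (c), this is because $\rho$ counts the earlier requests of the group and the counter counts those with next bit $1$, so $p'=p_{j+1}(t)$. For (g), it is because the guard selects the entry to which this same request was forwarded. Hence only intended values are ever derived.

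It remains to show that the program does not stall. Suppose $t<T$ and $\mathrm{Rec}[0],\dots,\mathrm{Rec}[t]$ have been derived. By induction on $j$, requests $0,\dots,t$ all reach $\mathrm{Pkt}_j$, since the counter needed by a request depends only on that request and earlier ones. As $a_t\le t$ or $a_t\ge T$, rule (f) supplies the reply to request $t$. Rule (g) carries it back, and (h) derives $\mathrm{Rec}[t+1]$. □

*Proof of Theorem 4.2.* We translate the program of Lemma A.3 into a scheme. For each array $X$, bit index $i$ and $\beta\in\{0,1\}$, introduce a gate $X^{i,\beta}$. It is meant to be true at $u$ exactly when $X[u]$ receives a value whose $i$-th bit is $\beta$.

For each rule, write $f$ and $\gamma$ using binary AND and NOT. Represent each wire $z$ by two gates $z^0,z^1$, using the gates of $X$ and $Y$ for the input wires. Negation swaps the two gates. For $z=z_1\wedge z_2$, put $z^1=\mathrm{AND}(z_1^1,z_2^1)$ and $z^0=\mathrm{OR}(z_1^0,z_2^0)$.

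For each output wire $f_i$ and each $\beta$, form the conjunction of

$$f_i^\beta,\qquad \gamma^1,\qquad \mathrm{OR}(X^{1,0},X^{1,1}),\qquad \mathrm{OR}(Y^{1,0},Y^{1,1}).$$

Unless $\psi$ is the identity, apply to this conjunction a MOVE with map $\psi^{-1}$, which is a flip or dec. Define $Z^{i,\beta}$ as the OR of the resulting gates over all rules that write to $Z$. If bit $i$ of $\sigma_0$ is $\beta$, also include $\mathrm{MOVE}(\mathrm{zero},\mathrm{TRUE})$ in the OR defining $\mathrm{Rec}^{i,\beta}$.

Induction on rule firings shows that every bit of every derived entry gives a true fact. For the converse, we prove two statements together by induction on the derivation of facts:

- If $X^{i,\beta}$ is true at $u$, then $X[u]$ is derived and has $i$-th bit $\beta$.
- If a wire gate $z^\beta$ is true at $u$ and both inputs of its rule are derived at $u$, then $z$ evaluates to $\beta$ on those inputs.

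Consistency makes these values unambiguous. The second statement is preserved by the gates for AND and NOT. For the first, the initial bits are correct, and the conjunction above is true only if both inputs are derived, the guard holds, and the output bit is $\beta$.

Finally, let $g^*=\mathrm{MOVE}(\mathrm{flip}_{L-1},\mathrm{Rec}^{i,1})$, where $i$ indexes the accept bit. Since $\mathrm{flip}_{L-1}(0)=T$, Lemma A.1(3) completes the proof. □

### A.2 From Schemes to Distances

*Proof of Lemma 4.3.* Identify the fact $(g,(x,y))$ with the pair of states $((g,x),(g,y))$.

(1) For each false AND fact, fix an index $i$ such that $g_i$ is false at the same position. Let $\mathcal R$ consist of:

- all false facts;
- all pairs containing a sink;
- the intermediate pairs of each false AND fact in which both systems are at the same step, have read the same actions, and have $\xi_1\oplus\xi_2=i$.

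Sinks are absorbing. A false OR fact leads to a false fact under either action. A false MOVE fact leads to a false fact or to a pair containing a sink. At a false AND fact, couple the coins by $\xi_2=\xi_1\oplus i$. After the two actions, either one system is in its sink, or $a_1\oplus a_2=i$ and the pair is a false fact. Thus $\mathcal R$ is closed. A TRUE gate is never false, so goal states are paired only with sinks.

(2) List the true facts in an order in which they can be derived. At an OR fact, choose an input that occurs earlier. At an AND fact, play $a_1=\xi_1$ and $a_2=\xi_2$; both inputs occur earlier. At a MOVE fact, both maps are defined and the successor occurs earlier. The systems therefore pass together through earlier and earlier true facts until they reach a TRUE gate. There are at most $|G|2^L$ facts, and each takes at most three steps. □

The next lemma relates attainment of the value bound to probabilistic simulation in the sense of Jonsson and Larsen (1991).

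**Lemma A.4.** *In a Markov chain, let $E(u,v)=d^c_{fix}(u,v)-V(u)+V(v)$. Then $E\ge0$, and the zero set of $E$ is the largest closed relation on which $r_u\ge r_v$.*

*Proof.* Every coupling $\lambda$ of $P_u$ and $P_v$ satisfies $V(u)-V(v)=r_u-r_v+c\,\mathbb E_\lambda[V(u')-V(v')]$. Subtracting this from the fixed point equation gives

$$E(u,v)=2\max(r_v-r_u,0)+c\,T_K(E)(P_u,P_v).\tag{2}$$

The right side defines a contraction, so $E$ is the limit of its iterates from zero. These iterates are nonnegative, and they vanish on any closed relation on which $r_u\ge r_v$. Conversely, if $E(u,v)=0$ then both terms in (2) vanish. Thus $r_u\ge r_v$, and an optimal coupling is supported in the zero set. □

**Lemma A.5.** *The chain of Section 4.3 satisfies $V(s)-V(t)=1/(1-c^2)$. The distance $d^c_{fix}(s,t)$ equals this number if the scheme rejects, and is larger if it accepts.*

*Proof.* By (1), the expected discounted reward over two steps from any state $z$ is $\pm\frac12+\frac c2$. Therefore $V(z)=(c\pm1)/(2(1-c^2))$, which gives the first claim. For a left state $u$ and a right state $v$,

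$$r_u-r_v=1-m(u)-m(v),\qquad r_{(u,a)}-r_{(v,a')}=a-a'+\frac{m(u)+m(v)}c.\tag{3}$$

Suppose the scheme rejects. To the relation $\mathcal R$ of Lemma 4.3(1), add the pairs $((u,a),(v,a))$ for $(u,v)\in\mathcal R$ and $a\in\{0,1\}$. The result is closed in the chain, and the differences in (3) are nonnegative on it. Lemma A.4 gives $E(s,t)=0$.

Suppose the scheme accepts. Let $E(u,v)=0$, where neither $u$ nor $v$ is a goal state. By (3), a coupling supported in the zero set gives no mass to $((u,0),(v,1))$. Both coins are fair, so it gives mass $1/2$ to each pair $((u,a),(v,a))$. Hence, for *each* action $a$, some pair of $a$-successors of $u$ and $v$ is in the zero set.

If $E(s,t)=0$, we can therefore follow the strategy of Lemma 4.3(2) inside the zero set until we reach two goal states. There $r_u-r_v=-1$, contradicting Lemma A.4. □

**Lemma A.6.** *In the MDP of Section 4.3, $(1-c)d^c_{fix}(s,t)$ is at most $1/K$ if the scheme rejects, and at least $c^{K(h+1)}$ if it accepts.*

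*Proof.* Suppose the scheme rejects. Consider two kinds of pairs:

- the pairs of $\mathcal R$, with the left state placed at level $0$;
- two copies of the same left state, at levels differing by at most one.

Pairs of the second kind form a closed relation, by using the same coins on both sides. Pairs of the first kind are closed under actions $0$ and $1$. Now apply *end* to a pair of the first kind. If the right state is a goal state, the left is a sink, and the result is $(s,t)$. Otherwise the result consists of the start state of level $0$ or $1$ and the start state of level $0$.

The union of the two kinds is therefore closed, and rewards differ by at most $1/K$ on it. On this relation, every iterate of $F^c$ from zero is at most $1/(K(1-c))$.

Suppose the scheme accepts. For every pair $(u,v)$ and action $a$, some pair $(u',v')$ of $a$-successors satisfies

$$d^c_{fix}(u,v)\ge|r_u-r_v|+c\,d^c_{fix}(u',v').\tag{4}$$

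Always choose such successors. Follow the strategy of Lemma 4.3(2), play *end*, and repeat for $K$ rounds in all. After at most $K(h+1)$ steps, the first state is at level $K$ and the second is in the right system. From then on play action $0$, so that the rewards differ by $1$ at every step. Iterating (4) gives the bound. □

### A.3 Diagonalization

We say that a split scheme *fits* $(n,K)$ if

$$|G|\,K\,2^{L_1}\le \frac n{\log n}\qquad\text{and}\qquad |G|\,2^{L_2}\le\frac n{\log n}.\tag{5}$$

A *translation* is a procedure that takes $n$, $K$ and a split scheme fitting $(n,K)$, and outputs an $n$-state instance in time $n\,(|G|\log n)^{O(1)}$, for all large $n$. The following is the time hierarchy argument (Cook & Reckhow, 1973) in the form we need.

**Lemma A.7.** *For every translation and every algorithm $\mathcal A$ there is a constant $b$ with the following property. For all large $n$ and all integers $1\le K\le n/\log^b n$, there is a split scheme fitting $(n,K)$ on whose translation $\mathcal A$ either takes at least $n^2/(K\log^b n)$ steps or fails to report correctly whether the scheme accepts.*

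*Proof.* Write $\ell=\log n$. Let $w$ be a sufficiently large constant multiple of $\ell$, so that a machine with word length $w$ can hold the memory of $\mathcal A$ together with $n^2$ cells of work space.

By Theorem 4.2 there is an integer $b_0$ such that, for large $n$, the split scheme of any program of length at most $\ell$, at any width $L\le2\ell$, has at most $\ell^{b_0}$ gates. Let $L_1$ and $L_2$ be the largest integers with

$$K2^{L_1}\le n/\ell^{b_0+1},\qquad 2^{L_2}\le n/\ell^{b_0+1}.$$

The choice of $b$ below ensures that both are positive. With $L=L_1+L_2$, these schemes fit $(n,K)$. For large $n$, the number of RAM steps they simulate is

$$\left\lfloor\frac{2^{L-1}}{w+1}\right\rfloor\ge\frac{n^2}{K\ell^{2b_0+4}}.\tag{6}$$

Define a program $\mathcal B$ that starts with $(e,n,K)$ in its registers and does the following.

1. Construct the split scheme for program $e$ with initial registers $(e,n,K)$ and parameters $w,L_1,L_2$.
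2. Translate the scheme, and run $\mathcal A$ on the resulting instance.
3. Accept exactly when $\mathcal A$ reports that the scheme rejects.

There is a constant $b_1$ such that, if $|e|\le\ell$ and $\mathcal A$ takes $\tau$ steps, then $\mathcal B$ takes at most $(n+\tau)\ell^{b_1}$ steps. Put $b=2b_0+b_1+5$.

Now let $e$ be the code of $\mathcal B$. It has constant length, so $|e|\le\ell$ for large $n$. Suppose $\mathcal A$ takes $\tau<n^2/(K\ell^b)$ steps on the instance produced in step 2. The restriction on $K$ also gives $n\le n^2/(K\ell^b)$. Hence $\mathcal B$ halts within the bound (6).

The scheme simulates this very run of $\mathcal B$. It therefore accepts exactly when $\mathcal B$ accepts, that is, exactly when $\mathcal A$ reports that it rejects. So $\mathcal A$ is wrong on this instance. □

By (5), each construction of Section 4.3 has $O(n/\log n)$ states. Padding with isolated absorbing states makes it a translation.

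*Proof of Theorem 3.1.* Part (1) follows from Lemma A.5 and Lemma A.7 with $K=1$. The rewards in (1) belong to $\{\pm\frac12,0,1,\pm\frac1c,1\pm\frac1c\}$.

For part (2), the equality holds exactly when $E(u,v)=0$ or $E(v,u)=0$. We compute the largest relation described in Lemma A.4. Begin with all pairs satisfying $r_u\ge r_v$. Every coupling of two fair coins is a mixture of the two perfect matchings. A pair must therefore be deleted exactly when neither matching of its successor lists lies in the current relation.

Each pair depends on at most four pairs, and needs to be rechecked only when one of them is deleted. With predecessor lists and a queue, the total time is $O(n^2)$. □

*Proof of Theorem 3.2.* By (5), for large $n$,

$$K(h+1)\le4K|G|2^{L_1+L_2}\le \frac{4n^2}{\log^2 n}\le\frac{n^2}{\log n}.$$

For $c=1-n^{-2}$, Bernoulli's inequality gives $c^{K(h+1)}\ge1-1/\log n$. Now apply Lemmas A.6 and A.7. □

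*Proof of Theorem 3.3.* In each case we give a translation and apply Lemma A.7 with $K=1$.

(1) Regard the left and right systems as labeled transition systems by forgetting the probabilities. Add a loop with a new label $\checkmark$ at every left goal state and at the right sink.

If the scheme rejects, the relation $\mathcal R$ of Lemma 4.3(1) is a simulation. Closedness matches the transitions labeled $0$ and $1$, and a left goal state is paired only with the right sink. If the scheme accepts, Lemma 4.3(2) shows that any simulation containing the start pair contains a pair of goal states. This is impossible, because a right goal state has no $\checkmark$ transition.

(2) Take the chain of Lemma A.5 with $c=1/2$, so that its rewards lie in $[-2,3]$. For each state $u$ add two states $u'$ and $u''$. Let $u$ move to each of them with probability $1/2$. Let $u'$ move according to the old distribution $P_u$. Let $u''$ move to a new absorbing state $\top$ with probability $(r_u+2)/5$, and otherwise to a new absorbing state $\bot$. Use five labels: one for the old states, one for each of the two families of new states, and one each for $\top$ and $\bot$.

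Differently labeled states are at the maximum distance $1$, so it is optimal to match $u'$ with $v'$ and $u''$ with $v''$. Hence, on the old states,

$$\Delta(u,v)=\tfrac1{10}|r_u-r_v|+\tfrac12T_K(\Delta)(P_u,P_v).$$

By uniqueness of the fixed point, $\Delta=d^{1/2}_{fix}/10$ there. The threshold $4/3$ of Lemma A.5 becomes $2/15$.

(3) Let $n=2^k$. A state of the chain of Lemma A.5 is named by a gate, one half of a position, and $O(1)$ further bits. By (5), such a name fits in $k$ bits for large $k$. Make the unused names absorbing. Successors and rewards are computed by circuits of size $\mathrm{poly}(|G|,k)$, and the translation outputs these circuits. The schemes used in the proof of Lemma A.7 have $|G|\le k^{b_0}$, so the hard instances have size $\mathrm{poly}(k)$. □
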